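# OPTIMAL IDENTIFICATION OF MEAN AND SCALE EFFECTS IN HIGH-DIMENSIONAL HETEROSCEDASTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu and Zou (2016) showed that the variables in the mean and in the scale of a sparse linear heteroscedastic model can be identified simultaneously. Their theorem needs sub-Gaussian errors and nonzero coefficients of size at least $\sqrt{s\log p/n}$, where $s$ is the number of active variables. For designs without high-leverage rows, we remove both the factor $\sqrt s$ and the tail condition. A sequence of $O(\log n)$ convex programs identifies the scale variables, and the variables that affect only the mean, at signal strength $\sqrt{\log p/n}$. This holds for every nondegenerate error distribution, with no moment, density or symmetry assumption. Heavy tails affect only the mean coefficients of variables that also enter the scale, and we determine the order of this effect. Minimax lower bounds match the signal conditions up to constants. For sub-Gaussian designs the results hold for $s\log p$ as large as $n^{1-\eta}$, for any fixed $\eta>0$, far beyond square-root sparsity.

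*MSC2020 subject classifications.* 62J07, 62G35, 62C20.

*Key words and phrases.* Bias reduction, COSALES, heavy tails, heteroscedasticity, high dimensions, variable selection.

## 1. Introduction

In a regression with many covariates, some may shift the response, some may change its spread, and some may do both. A basic model for telling these roles apart is

$$y_i=x_i^{\mathrm T}\gamma^*+(x_i^{\mathrm T}\omega^*)\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

with i.i.d. errors and sparse $\gamma^*,\omega^*\in\mathbb R^p$. The task is to find the possibly overlapping sets $A_1=\operatorname{supp}(\gamma^*)$ and $A_2=\operatorname{supp}(\omega^*)$. Write $A=A_1\cup A_2$ and $s=|A|$.

Gu and Zou (2016) introduced coupled sparse asymmetric least squares (COSALES) for this task. Their Theorem 4 shows that the local linear approximation (LLA) algorithm [Zou and Li (2008)] finds the oracle estimator, and hence both sets. It requires sub-Gaussian errors and nonzero coefficients of order at least $\sqrt{s\log p/n}$.

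Later work has relaxed these requirements mainly for a single regression function. Zhao, Chen and Zhang (2018) treat one expectile under finitely many moments. Man et al. (2024) obtain the oracle rate for one expectile under a finite variance and a weak signal condition. Hermann and Holzmann (2020) recover the support of the mean under general heteroscedasticity, assuming slightly more than two moments, $n\gtrsim s^2\log p$ and signals of order $s\sqrt{\log p/n}$. Quantile methods [Wang, Wu and Li (2012), Tan, Wang and Zhou (2022)] dispense with moments, but need a regular density and do not target the mean. Sharpnack and Kolar (2014) and Zhou and Zou (2023) select variance effects from the residuals of a mean regression. For least squares, signals of order $\sqrt{\log p/n}$ are known to suffice [Zhang (2013), Fan et al. (2018), Feng and Zhang (2019)]. We know of no result that determines the signal strength needed for the pair $(A_1,A_2)$.

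There are two obstacles. First, when the errors have only $q<2$ moments, the factor $\sqrt{\log p/n}$ in the rates for robust mean regression becomes $(\log p/n)^{1-1/q}$ [Sun, Zhou and Fan (2020)]. Second, scale estimation is nonlinear. Linearizing at a preliminary estimator leaves a remainder of order $s\log p/n$, which exceeds $\sqrt{\log p/n}$ once $s^2\log p>n$.

In this paper we overcome both. For error probability $\alpha$, we show that it is enough to have

$$|\omega_j^*|\gtrsim\sqrt{\frac{\log(p/\alpha)}n}\quad(j\in A_2),\qquad 
|\gamma_j^*|\gtrsim\sqrt{\frac{\log(p/\alpha)}n}+|\omega_j^*|\Big\{\frac{\log(2/\alpha)}n\Big\}^{1-1/q}\quad(j\in A_1).\tag{1.2}$$

The moment of order $q\in(1,2]$ is used only to decide which members of $A_2$ also belong to $A_1$. None of the three terms in (1.2) can be lowered in order. For sub-Gaussian designs, $s\log p$ may be any power of $n$ below the first. Our estimator differs from COSALES, and we require more of the design than Gu and Zou do. Remark 1 shows that some additional requirement is unavoidable.

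The method builds on several earlier ideas. The loss is a concomitant loss in the sense of Huber (1981); see also Combettes and Müller (2020). Sun (2021) used its pseudo-Huber form with a constant scale, and it is also a geometric quantile loss [Chaudhuri (1996)]. To reduce bias we place independent estimators in the different arguments of a Taylor polynomial, as Koltchinskii and Li (2023) do for smooth functionals. Bonhomme et al. (2026) and Chetverikov, Sørensen and Tsyvinski (2026) study related higher-order corrections.

The device of Koltchinskii and Li presupposes estimators that are root-$n$ accurate in every fixed direction, and no such estimator is available here at the outset. Our main technical step is a recursion that produces them from a biased Lasso while the support is still unknown.

Section 2 presents the estimator and its error bounds. Section 3 applies it to the identification of $A_1$ and $A_2$ and gives the lower bounds. All proofs are in Section 4.

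## 2. High-dimensional coupled concomitant regression

### 2.1. Background and setup

Fix $b\in(0,1)$. For $h=(\mu,\sigma)\in\mathbb R^2$, define

$$\ell(y;h)=\sqrt{(y-\mu)^2+\sigma^2}-b\sigma .$$

This loss is nonnegative, and it is convex and 2-Lipschitz in $h$. For $\sigma>0$, let $g(y;h)$ be its gradient in $h$, and let $D^jg$ be the $j$th derivative of $g$ in $h$. For a constant $L\ge1$, we assume:

**(C1)** $\mathrm P(|\varepsilon_1|>L)\le(1-b)/4$, and $\mathrm P(|\varepsilon_1-u|\le1/L)\le b-1/L$ for all $u\in\mathbb R$.

Every nondegenerate distribution satisfies (C1): take $b$ above the mass of its largest atom, and then take $L$ large. For continuous distributions one can always use $b=1/2$.

By Lemma 1 below, $\Phi(h)=\mathbb E\{\ell(\varepsilon_1;h)-|\varepsilon_1|\}$ has a unique minimizer $(m,d)$, and $d>0$. We first estimate the $p\times2$ matrix

$$\Theta^*=(\beta^*,\varphi^*),\qquad\beta^*=\gamma^*+m\omega^*,\quad\varphi^*=d\omega^* .$$

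Its nonzero rows are those in $A$, and $\operatorname{supp}(\varphi^*)=A_2$. Since $\gamma_j^*$ and $m\omega_j^*$ may nearly cancel, we penalize whole rows.

We write $|\cdot|$ for the Euclidean norm on $\mathbb R$ or $\mathbb R^2$ and for the operator norm of multilinear maps on $\mathbb R^2$. For a vector or two-column matrix $\Delta$ with rows $\Delta_j$, let

$$\|\Delta\|_1=\sum_j|\Delta_j|,\quad\|\Delta\|_2^2=\sum_j|\Delta_j|^2,\quad\|\Delta\|_\infty=\max_j|\Delta_j|,\quad\|\Delta\|_*=\|\Delta\|_2+\frac{\|\Delta\|_1}{\sqrt s}.$$

For an array $z=(z_i)$ and $B\subset\{1,\dots,n\}$, let $\|z\|_B^2=n^{-1}\sum_{i\in B}|z_i|^2$. We write $\|z\|_n$ when $B$ contains all rows. The design matrix is $X$, so $X\Delta$ is the array $(\Delta^{\mathrm T}x_i)$. Throughout, $p\ge n\ge2$, $\alpha\in(0,1/2]$, and

$$\lambda=\sqrt{\log(p/\alpha)/n},\qquad r=\sqrt s\,\lambda .$$

### 2.2. Methodology

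Fix an integer $K\ge1$, the order of the procedure. Assign the observations independently and uniformly to $N=K!+2$ blocks $B_1,\dots,B_N$. When a minimizer is not unique we take the one of least Euclidean norm. Any quantity that is undefined is set to zero.

#### 2.2.1. $L_1$-penalized regression

With $\lambda_0=C_0\lambda$, let

$$\hat\Theta^{\rm lasso}=\arg\min_\Theta\ n^{-1}\sum_{i\in B_1}\ell(y_i;\Theta^{\mathrm T}x_i)+\lambda_0\|\Theta\|_1 .\tag{2.1}$$

Put $H=2L^3+4L^2/(1-b)$. Let $R(B,\Theta)$ be the set of $i\in B$ for which the second coordinate of $\Theta^{\mathrm T}x_i$ lies in $[1/H,H]$. Writing $h_i=(\mu_i,\sigma_i)=(\hat\Theta^{\rm lasso})^{\mathrm T}x_i$, let $\hat J$ be the average of the $2\times2$ matrices $\sigma_iDg(y_i;h_i)$ over $i\in R(B_2,\hat\Theta^{\rm lasso})$.

#### 2.2.2. Nonconvex penalized regression

Let $\lambda_1=C_1\lambda$. We use a penalty whose derivative satisfies

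$$(\lambda_1-u/a)^+\le p'_{\lambda_1}(u)\le\lambda_1I(u<a\lambda_1),\qquad u\ge0 .\tag{2.2}$$

The SCAD penalty and the MCP with concavity parameter $a$ both qualify. For $v\in\mathbb R^2$, put $[v]=vI(|v|\le1)$.

> **Algorithm 1: Refinement of $\Theta^0,\dots,\Theta^k$ on a block $B$**
>
> 1. Let $R=R(B,\Theta^0)$, $h_i^l=(\mu_i^l,\sigma_i^l)=(\Theta^l)^{\mathrm T}x_i$ and $w_i^l=h_i^l-h_i^0$. For $i\in R$, form the pseudo-response
> $$z_i=h_i^0+[w_i^1]-\sigma_i^0\hat J^{-1}\sum_{j=0}^k\frac1{j!}D^jg(y_i;h_i^0)\big([w_i^1],\dots,[w_i^j]\big).\tag{2.3}$$
> The term with $j=0$ is $g(y_i;h_i^0)$.
> 2. Starting from $\hat\Theta^{\rm lasso}$, perform $M=\lceil K\log_2n\rceil$ LLA iterations. Each replaces the current value $\Theta^-$ by
> $$\arg\min_\Theta\ \tfrac12\|z-X\Theta\|_R^2+\sum_jp'_{\lambda_1}(|\Theta_j^-|)\,|\Theta_j| .$$
> 3. Output the last iterate.

> **Algorithm 2: The estimator of order $K$**
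>
> 1. The estimator of level 1 is $\hat\Theta^{\rm lasso}$.
> 2. To obtain an estimator of level $k+1$, construct $k+1$ estimators of level $k$ and refine them by Algorithm 1. Every call of Algorithm 1 uses a new block from $B_3,\dots,B_{N-1}$.
> 3. Output an estimator $\hat\Theta=(\hat\beta,\hat\varphi)$ of level $K$.

The number $N_k$ of calls needed for level $k$ satisfies $N_1=0$ and $N_{k+1}=1+(k+1)N_k$. Hence $N_K\le K!-1$, so there are enough blocks. For fixed $K$, the procedure solves $O(\log n)$ second-order cone programs.

### 2.3. Theory

The design is fixed unless stated otherwise. We impose the following conditions.

**(C2)** $0<x_i^{\mathrm T}\omega^*\le L$ for all $i$, and $G=\{i:x_i^{\mathrm T}\omega^*\ge1/L\}$ has at least $n/L$ elements.

**(C3)** $\|Xu\|_n\le L\|u\|_*$ for all $u\in\mathbb R^p$, and $\|u\|_2\le L\|Xu\|_G$ for all $u$ in the cone $\mathscr C=\{u:\|u\|_1\le8\sqrt s\|u\|_2\}$.

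Condition (C2) allows the scale to come arbitrarily close to zero. Condition (C3) consists of an upper sparse eigenvalue bound and a restricted eigenvalue bound.

To measure leverage, let $f(z)=|z|\wedge|z|^2$, applied to arrays entry by entry, and define

$$\rho=\max\Big\{r,\ \ \lambda\max_i\|x_{iA}\|_2,\ \ r^{-1}\sup_{\|u\|_*\le r}\|f(Xu)\|_n\Big\}.$$

**PROPOSITION 1.**

(1) *If (C3) holds and $|x_{ij}|\le L$ for all $i,j$, then $\rho\le L^2s\lambda$.*

(2) *Let the $x_i$ be i.i.d. and independent of the errors. Suppose that $0<x_i^{\mathrm T}\omega^*\le L_0$, that $x_i^{\mathrm T}u$ has sub-Gaussian norm at most $L_0\|u\|_2$ for all $u$, and that*
$$\mathbb E\{x_ix_i^{\mathrm T}I(x_i^{\mathrm T}\omega^*\ge1/L_0)\}\succeq I_p/L_0 .$$
*There are constants $c,C,L$ depending only on $L_0$ such that, if $r\le c$, then with probability at least $1-\alpha$ conditions (C2)–(C3) hold and $\rho\le Cr\sqrt{\log(n/\alpha)}$.*

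From now on, $c$ and $C$ denote positive constants that depend only on $(b,L,K)$. The theorems hold for a suitable choice of the tuning constants $a,C_0,C_1$, and of $C_2,C_3$ in Section 3. This choice also depends only on $(b,L,K)$. Probabilities include the random assignment to blocks.

**THEOREM 1.** *Assume (C1)–(C3) and $\rho\le c$. Then $\|\hat\Theta^{\rm lasso}-\Theta^*\|_*\le Cr$ with probability at least $1-\alpha$.*

**THEOREM 2.** *Assume (C1)–(C3), $\rho\le c$ and $\min_{j\in A}(|\gamma_j^*|\vee|\omega_j^*|)\ge C\lambda$. Then with probability at least $1-\alpha$,*

$$\|\hat\Theta-\Theta^*\|_\infty\le C\delta_n,\qquad\text{where }\ \delta_n=\lambda+r\rho^{K-1}.$$

Each additional level thus multiplies the sparsity-dependent term by $\rho$.

## 3. Application: Identifying the mean and scale variables

### 3.1. Formulation

We have $\gamma^*=\beta^*+\nu\varphi^*$ with $\nu=-m/d$. Once $\Theta^*$ is estimated, only the scalar $\nu$ remains, and only here do we need a moment:

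**(C4)** $\mathbb E\varepsilon_1=0$ and $\mathbb E|\varepsilon_1|^q\le L^q$ for some $q\in(1,2]$.

This step parallels the separate estimation of the intercept in homoscedastic Huber regression [Wang et al. (2021)]. We use a truncated mean, as in Bubeck, Cesa-Bianchi and Lugosi (2013). Let

$$\vartheta=\{\log(2/\alpha)/n\}^{1-1/q},\qquad T=\{n/\log(2/\alpha)\}^{1/q}.$$

> **Algorithm 3: Selection at threshold level $\delta$**
>
> 1. Let $\hat A_2=\{j:|\hat\varphi_j|>C_2\delta\}$ and $\tilde\varphi_j=\hat\varphi_jI(j\in\hat A_2)$.
> 2. With $Y_i=y_i-x_i^{\mathrm T}\hat\beta$, let $\hat\nu=\sum_{i\in B_N}Y_iI(|Y_i|\le T)\big/\sum_{i\in B_N}x_i^{\mathrm T}\hat\varphi$.
> 3. Let $\hat\gamma=\hat\beta+\hat\nu\tilde\varphi$ and $\hat A_1=\{j:|\hat\gamma_j|>C_3(\delta+|\tilde\varphi_j|\vartheta)\}$.

### 3.2. Theory

The following is our main result.

**THEOREM 3.** *Assume (C1)–(C3) and $\rho\le c$. Let $\delta\ge\delta_n$, and suppose that $|\omega_j^*|\ge C\delta$ on $A_2$ and $|\gamma_j^*|\ge C\delta$ on $A_1\setminus A_2$. Then the following hold with probability at least $1-\alpha$.*

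(1) *$\hat A_2=A_2$ and $\hat A_1\setminus\hat A_2=A_1\setminus A_2$.*

(2) *If (C4) holds, then $|\hat\gamma_j-\gamma_j^*|\le C(\delta_n+|\omega_j^*|\vartheta)$ for all $j$. If moreover $|\gamma_j^*|\ge C(\delta+|\omega_j^*|\vartheta)$ on $A_1\cap A_2$, then $\hat A_1=A_1$.*

When both sets are recovered, minimizing the unpenalized COSALES loss over $(\hat A_1,\hat A_2)$ returns exactly the oracle estimator of Gu and Zou (2016). Their strong oracle conclusion therefore follows as well.

**COROLLARY 1.** *Fix $\eta\in(0,1)$, and take $K=\lceil1/\eta\rceil$ and $\delta=2\lambda$. Assume (C1) and one of the following:*

(a) *(C2)–(C3) hold, $|x_{ij}|\le L$, and $s^2\log(p/\alpha)\le cn^{1-\eta}$;*

(b) *the design is as in Proposition 1(2), $L$ is at least the constant given there, and $s\log(p/\alpha)\log(n/\alpha)\le cn^{1-\eta}$.*

*If $|\omega_j^*|\ge C\lambda$ on $A_2$ and $|\gamma_j^*|\ge C\lambda$ on $A_1\setminus A_2$, then these two sets are recovered with probability at least $1-2\alpha$. If also (C4) holds and $|\gamma_j^*|\ge C(\lambda+|\omega_j^*|\vartheta)$ on $A_1$, then $(\hat A_1,\hat A_2)=(A_1,A_2)$ with probability at least $1-2\alpha$. The procedure does not use $s$.*

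**REMARK 1.** The design conditions of Gu and Zou do not restrict leverage, and (C2)–(C3) also ask more than their eigenvalue conditions. Some strengthening is necessary. A restricted eigenvalue condition permits a column of $X$ to be $\sqrt n$ times a coordinate vector, so that its coefficient affects a single observation. With Student errors and unit scale, the likelihood ratio of $\gamma_j^*=C\lambda$ to $\gamma_j^*=0$ is then bounded by a power of $\log(p/\alpha)$. For $\alpha=1/p$ and large $p$, no test can have both error probabilities below $\alpha$.

**REMARK 2.** For $K=1$, Theorem 3 requires signals of order $r$, as does Theorem 4 of Gu and Zou under their restricted eigenvalue condition. Their theorem has a second version, which requires signals of order $\lambda/\bar\varrho$ for an invertibility factor $\bar\varrho$. That version does not avoid the factor $\sqrt s$. In their condition (C5′), take a vector on the active set with one entry equal to $1$ and the others equal to $(|A_1|+|A_2|)^{-1/2}$. This gives $\bar\varrho\le2\phi_{\max}/\sqrt s$, where $\phi_{\max}$ is the largest eigenvalue of their active Gram matrices.

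We next show that each term of (1.2) is necessary. Let $x_{i1}=1$, and let the other covariates be independent random signs. Let $\mathscr P$ be the class of models (1.1) with this design and $s\le2$ that satisfy (C1) and (C4) with $b=1/2$, $L=24$, and the assumptions of Proposition 1(2) with $L_0=2$. Write $\mathbf e_j$ for the coordinate vectors of $\mathbb R^p$.

**THEOREM 4.** *Let $\alpha\le1/8$ and $\lambda\le1$. For each of the following subclasses of $\mathscr P$, no procedure returns $(A_1,A_2)$ with probability at least $1-\alpha$ throughout the subclass:*

(1) *standard normal errors, $\gamma^*=0$, and $|\omega_j^*|\ge\lambda/4$ on $A_2$;*

(2) *standard normal errors, $\omega^*=\mathbf e_1$, $A_1\cap A_2=\varnothing$, and $|\gamma_j^*|\ge\lambda/4$ on $A_1$;*

(3) *$\omega^*=\mathbf e_1+\mathbf e_2/4$, $A_1\subset A_2$, and $|\gamma_j^*|\ge|\omega_j^*|\vartheta/2$ on $A_1$.*

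**REMARK 3.** These are statements about rates. The constants grow quickly with $K$, and the tuning uses $b$, $L$ and $q$. We do not settle whether (1.2) remains sufficient when $s\log p=n^{1-o(1)}$.

## 4. Proofs

Let $\|Z\|_{\rm SG}=\sup_{k\ge1}k^{-1/2}(\mathbb E|Z|^k)^{1/k}$. We use three standard facts.

- For $t\ge1$, $\mathrm P(|Z|>e\sqrt t\,\|Z\|_{\rm SG})\le e^{-t}$.
- A deterministic bound on a conditional sub-Gaussian norm also bounds the unconditional norm.
- Independent centered variables with $|Z_i|\le c_i$ satisfy $\|\sum Z_i\|_{\rm SG}\le C(\sum c_i^2)^{1/2}$ (Hoeffding's inequality).

Put $t=C_*\log(p/\alpha)$. Apart from one use of Bernstein's inequality, the proofs of Theorems 1–3 discard at most $C_Kp$ events, each of probability at most $2e^{-t}$, where $C_K$ depends only on $K$. Since $p/\alpha\ge4$, we can fix $C_*=C_*(K)$ so that their total probability is at most $\alpha/2$. "With high probability" means outside these events. Note that $\sqrt{t/n}\le C\lambda$ and $n^{-1/2}\le\lambda\le r\le\rho$. The upper bound on $\rho$ is chosen after all other constants.

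We begin with the population loss.

**LEMMA 1.** *Under (C1), $\Phi$ has a unique minimizer $(m,d)$. It satisfies $|(m,d)|\le4L/(1-b)$, $d\ge L^{-2}$ and $\nabla^2\Phi(m,d)\succeq cI_2$. Moreover, $\Phi((m,d)+h)-\Phi(m,d)\ge cf(h)$ for all $h\in\mathbb R^2$.*

PROOF. The quantity $|h-(\varepsilon_1,0)|-|\varepsilon_1|$ is always at least $-|h|$, and it is at least $|h|-2L$ when $|\varepsilon_1|\le L$. Hence $\Phi(h)\ge(1-b)|h|/2-2L$. Since $\Phi(0)=0$, a minimizer exists and obeys the first bound.

For $\sigma>0$ we have $\Phi(\mu,-\sigma)>\Phi(\mu,\sigma)$ and

$$\partial_\sigma\Phi(\mu,\sigma)=\mathbb E\frac{\sigma}{\sqrt{(\varepsilon_1-\mu)^2+\sigma^2}}-b\le-\frac1L+L\sigma .$$

Thus $d\ge L^{-2}$.

Now let $(\mu,\sigma)$ lie in the disc of radius $L^{-2}/2$ about $(m,d)$, and let $|v|=1$. Then

$$v^{\mathrm T}\nabla^2\Phi(\mu,\sigma)v=\mathbb E\frac{\{v_1\sigma+v_2(\varepsilon_1-\mu)\}^2}{\{(\varepsilon_1-\mu)^2+\sigma^2\}^{3/2}} .$$

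Suppose $|v_1\sigma+v_2(u-\mu)|\le c'$ at two points $u\in[-L,L]$ more than $1/L$ apart. Then $|v_2|\le2Lc'$ and $|v_1|\le Cc'$, which is impossible for a small constant $c'$. The set of such points therefore has diameter at most $1/L$, and so it has probability at most $b$.

It follows that with probability at least $3(1-b)/4$, we have $|\varepsilon_1|\le L$ and the numerator exceeds $c'^2$. Hence $\nabla^2\Phi\succeq cI_2$ on the disc. This gives quadratic growth on the disc, and convexity gives linear growth outside it. □

Write $h_i^*=(\mu_i^*,\sigma_i^*)=(\Theta^*)^{\mathrm T}x_i$ and $\varsigma_i=x_i^{\mathrm T}\omega^*$. By homogeneity of the loss,

$$\mathbb E\{\ell(y_i;h_i^*+h)-\ell(y_i;h_i^*)\}=\varsigma_i\{\Phi((m,d)+h/\varsigma_i)-\Phi(m,d)\}\ge cf(h)I(i\in G).\tag{4.1}$$

Differentiating the identity gives $\mathbb Eg(y_i;h_i^*)=0$ and $\sigma_i^*\mathbb EDg(y_i;h_i^*)=J$, where $J=d\nabla^2\Phi(m,d)\succeq cI_2$.

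The map $D^jg$ is homogeneous of degree $-j$ in $(\mu-y,\sigma)$ and is smooth away from the origin. So $|D^jg(y;h)|\le C$ for all $y$, all $j\le K+1$ and all $\sigma\ge1/(2H)$. Treating the cases $|h-h_i^*|\le1/(2H)$ and $|h-h_i^*|>1/(2H)$ separately, we obtain

$$|\sigma\,\mathbb EDg(y_i;h)-J|\le C(1\wedge|h-h_i^*|)\qquad\text{whenever }\sigma\in[1/H,H].\tag{4.2}$$

Let $f_k(z)=|z|\wedge|z|^{k+1}$ for $1\le k\le K$, so that $f_k\le f_1=f$. The following inequalities are elementary:

$$\begin{gathered}f_k(z+z')\le2^{k+1}\{f_k(z)+f_k(z')\},\qquad(1\wedge|z|)|z'|\le f(z)+f(z'),\\ f(z)\le|z|^2\le f(z)+f(z)^2 .\end{gathered}\tag{4.3}$$

We say that a set of rows $R$ has property $\mathrm{RE}(\kappa)$ if $\|u\|_2\le\kappa\|Xu\|_R$ for all $u\in\mathscr C$.

**LEMMA 2.** *For every $\Delta\in\mathbb R^{p\times2}$,*

$$\|X\Delta\|_n\le2L\|\Delta\|_*,\qquad\|f(X\Delta)\|_n\le8\rho\|\Delta\|_*\big(1\vee\|\Delta\|_*/r\big).$$

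*If $R$ has property $\mathrm{RE}(\kappa)$, then*

$$\|\Delta\|_2\le2\kappa\|X\Delta\|_R+\|\Delta_{A^c}\|_1/(7\sqrt s).\tag{4.4}$$

PROOF. The first bound is (C3) applied to each column. The second follows from the definition of $\rho$, the inequality $f(\theta z)\le(\theta\vee\theta^2)f(z)$ for $\theta\ge0$, and (4.3).

Every vector $u$, whether in $\mathscr C$ or not, satisfies $\|u\|_2\le\kappa\|Xu\|_R+\|u\|_1/(8\sqrt s)$. By Minkowski's inequality the same holds for $\Delta$. Inserting $\|\Delta\|_1\le\sqrt s\|\Delta\|_2+\|\Delta_{A^c}\|_1$ gives (4.4). □

**LEMMA 3.** *Let $F_i:\mathbb R^2\to\mathbb R$ be independent random 2-Lipschitz functions with $F_i(0)=0$. For each fixed $\theta>0$, with probability at least $1-2e^{-t}$,*

$$\sup_{\|\Delta\|_1\le\theta}\Big|n^{-1}\sum_i\{F_i(\Delta^{\mathrm T}x_i)-\mathbb EF_i(\Delta^{\mathrm T}x_i)\}\Big|\le C\theta\lambda .$$

PROOF. We use Talagrand's comparison inequality [Vershynin (2018), Theorems 8.5.5 and 8.6.1]. Let $\mathcal T$ be a subset of a Euclidean space containing $0$, and let $Z_0=0$ and $\|Z_v-Z_{v'}\|_{\rm SG}\le\tau\|v-v'\|_2$ on $\mathcal T$. The inequality states that with probability at least $1-2e^{-t}$,

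$$\sup_{\mathcal T}|Z_v|\le C\tau\Big\{\mathbb E\sup_{\mathcal T}\langle\Gamma,v\rangle+\sqrt t\operatorname{diam}\mathcal T\Big\},$$

where $\Gamma$ is a standard Gaussian vector.

Index our process by $v=X\Delta/\sqrt n$. Hoeffding's inequality gives $\tau\le C/\sqrt n$. The columns of $X$ satisfy $\|X_j\|_n\le2L$ by (C3). Hence the Gaussian supremum has mean at most $C\theta\sqrt{\log p}$, and the diameter is at most $C\theta$. □

The next lemma transfers the design conditions to the rows used by the algorithms.

**LEMMA 4.** *There is a constant $\kappa\ge1$ such that, with high probability, the following hold for every block $B$.*

(1) *$B\cap G$ has property $\mathrm{RE}(\kappa/2)$ and at least $cn$ elements.*

(2) *If $\|\Theta-\Theta^*\|_*\le C'r$ and $\rho$ is small enough in terms of $C'$, then $R(B,\Theta)$ has property $\mathrm{RE}(\kappa)$ and at least $cn$ elements.*

PROOF. (1) The size bound follows from (C2) and Hoeffding's inequality. Let $\Lambda\ge1$ be a constant. Every $u\in\mathscr C$ with $\|u\|_2=\Lambda r$ has $\|u\|_1\le8\sqrt s\Lambda r$ and $\|u\|_*\le9\Lambda r$. Apply Lemma 3 to $F_i=I(i\in B\cap G)f$. By (4.3), (C3) and Lemma 2, simultaneously for all such $u$,

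$$\begin{aligned}\|Xu\|_{B\cap G}^2&\ge n^{-1}\sum_{i\in B\cap G}f(x_i^{\mathrm T}u)\ge N^{-1}\{\|Xu\|_G^2-\|f(Xu)\|_n^2\}-C\Lambda r^2\\&\ge\Big(\frac{\Lambda^2}{NL^2}-C\Lambda^4\rho^2-C\Lambda\Big)r^2 .\end{aligned}$$

For $\Lambda$ large and then $\rho$ small, this is at least $\|u\|_2^2/(2NL^2)$. Homogeneity extends the bound to all of $\mathscr C$.

(2) Let $e=X(\Theta-\Theta^*)$ and $S=\{i:|e_i|>1/H\}$. On $G$, Lemma 1 gives $2/H\le\sigma_i^*\le H-1$. Hence $R(B,\Theta)\supset(B\cap G)\setminus S$. We have $|S|\le nH^2\|e\|_n^2\le Cnr^2$. For $u\in\mathscr C$ with $\|u\|_2=r$, (4.3) and Lemma 2 give

$$\|Xu\|_S\le H\{\|f(e)\|_n+\|f(Xu)\|_n\}\le C\rho r .$$

Both claims now follow from part (1). □

From here on we condition on an assignment to blocks for which Lemma 4 holds.

PROOF OF THEOREM 1. We localize by convexity, as in van de Geer (2008). Let

$$\mathcal D_n(\Delta)=n^{-1}\sum_{i\in B_1}\{\ell(y_i;h_i^*+\Delta^{\mathrm T}x_i)-\ell(y_i;h_i^*)\},\qquad\mathcal D=\mathbb E\mathcal D_n\ge0 .$$

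Take $C_0$ to be four times the constant in Lemma 3, and let $\Lambda\ge1$ be a constant. With high probability, $|\mathcal D_n-\mathcal D|\le\lambda_0\sqrt s\Lambda r/4$ on the set $\{\|\Delta\|_*\le\Lambda r\}$.

Suppose $\|\hat\Theta^{\rm lasso}-\Theta^*\|_*>\Lambda r$, and rescale this difference to a matrix $\Delta$ with $\|\Delta\|_*=\Lambda r$. By convexity, the objective in (2.1) is no larger at $\Theta^*+\Delta$ than at $\Theta^*$. Hence

$$\mathcal D(\Delta)+\lambda_0\|\Delta_{A^c}\|_1\le\lambda_0\sqrt s\,(\Lambda r/4+\|\Delta\|_2)\le C\Lambda r^2 .\tag{4.5}$$

Since $\Lambda r\le2\|\Delta\|_2+\|\Delta_{A^c}\|_1/\sqrt s$, the first inequality yields $\|\Delta_{A^c}\|_1\le2\sqrt s\|\Delta\|_2$, and then $\|\Delta\|_2\ge\Lambda r/4$. By (4.4), $\|X\Delta\|_{B_1\cap G}\ge c\Lambda r$. Now (4.1), (4.3) and Lemma 2 give

$$\mathcal D(\Delta)\ge c\{\|X\Delta\|_{B_1\cap G}^2-\|f(X\Delta)\|_n^2\}\ge(c\Lambda^2-C\Lambda^4\rho^2)r^2 .$$

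For $\Lambda$ large and then $\rho$ small, this contradicts (4.5). □

We next control $\hat J$. By Theorem 1 and Lemma 4, it is an average of at least $cn$ bounded matrices, which are independent given the data in $B_1$. By (4.2), its conditional mean is within $C\|X(\hat\Theta^{\rm lasso}-\Theta^*)\|_n\le Cr$ of $J$. Hoeffding's inequality then shows that, with high probability,

$$\|\hat\Theta^{\rm lasso}-\Theta^*\|_*\le Cr,\qquad|\hat J-J|\le Cr,\qquad|\hat J^{-1}|\le C.\tag{4.6}$$

We now also condition on data in $B_1\cup B_2$ for which (4.6) holds. The inputs $\Theta^0,\dots,\Theta^k$ of any call of Algorithm 1 are then independent of one another and of the errors in the block of that call.

The proof of Theorem 2 rests on three further lemmas. The first describes the bias of the pseudo-responses.

**LEMMA 5.** *In Algorithm 1, regard $\Theta^0,\dots,\Theta^k$ as fixed, and put $e_i^l=h_i^l-h_i^*$. For $i\in R$, let $\bar z_i$ be the expectation of $z_i$ over $\varepsilon_i$. Then $|z_i-\bar z_i|\le C$ and*

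$$\Big|\bar z_i-h_i^*-\sum_{l=1}^kM_{il}e_i^l\Big|\le C\sum_{l=0}^kf_k(e_i^l),$$

*where the $2\times2$ matrix $M_{il}$ does not depend on $\Theta^l,\dots,\Theta^k$ and satisfies*

$$|M_{il}|\le C\Big\{r+\sum_{j=0}^k(1\wedge|e_i^j|)\Big\}\le C .$$

PROOF. We drop the index $i$. The first claim holds because all factors in the last term of (2.3) are bounded.

Put $w^*=h^*-h^0=-e^0$ and $Q_j=\mathbb ED^jg(y;h^0)/j!$, and let

$$S=\sum_{j=0}^kQ_j([w^*],\dots,[w^*]).$$

If $|w^*|\le1/(2H)$, then $S$ is the Taylor polynomial of $\mathbb Eg(y;h^*)=0$ about $h^0$, and so $|S|\le C|w^*|^{k+1}$. Otherwise $|S|\le C$. In both cases $|S|\le Cf_k(w^*)$.

Define linear maps

$$P_lv=\sum_{j=l}^kQ_j\big([w^1],\dots,[w^{l-1}],v,[w^*],\dots,[w^*]\big),\qquad M_l=I(l=1)I_2-\sigma^0\hat J^{-1}P_l .$$

They do not involve $\Theta^l,\dots,\Theta^k$. Replacing one argument at a time gives

$$\sum_{j=0}^kQ_j([w^1],\dots,[w^j])=S+\sum_{l=1}^kP_l([w^l]-[w^*]).$$

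Substituting in (2.3), we obtain

$$\bar z-h^*=([w^*]-w^*)+\sum_{l=1}^kM_l([w^l]-[w^*])-\sigma^0\hat J^{-1}S .$$

We have $w^l-w^*=e^l$ and $|v-[v]|\le f_k(v)$, and $f_k(w^l)\le C\{f_k(e^l)+f_k(e^0)\}$ by (4.3). Since the $M_l$ are bounded, the expansion follows.

Finally, (4.2) and (4.6) give $|I_2-\sigma^0\hat J^{-1}Q_1|\le C\{r+(1\wedge|e^0|)\}$. Every other term in $M_1,\dots,M_k$ has $[w^*]$ or $[w^1]$ among its arguments. Both have norm at most $(1\wedge|e^0|)+(1\wedge|e^1|)$. This proves the bound on $M_l$. □

The second lemma is deterministic. It is a perturbed form of the contraction argument for multi-stage convex relaxation [Zhang (2013), Fan et al. (2018)]. Fix $a\ge64\kappa^2$ and put $r_1=\sqrt s\lambda_1$.

**LEMMA 6.** *Let $R$ have property $\mathrm{RE}(\kappa)$, and let $z=X\Theta^\circ+E^\perp+\Xi$ on $R$. Suppose that:*

(a) *$\Theta^\circ_{A^c}=0$, $\min_{j\in A}|\Theta_j^\circ|\ge2a\lambda_1$ and $\|\hat\Theta^{\rm lasso}-\Theta^\circ\|_2\le r_1$;*

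(b) *$n^{-1}\sum_{i\in R}x_{ij}E_i^\perp$ vanishes for $j\in A$ and has norm at most $\lambda_1/2$ for $j\notin A$;*

(c) *$\zeta:=\|\Xi\|_R\le r_1/(20\kappa)$.*

*Then the $M$th LLA iterate $\Theta$ satisfies $\|\Theta-\Theta^\circ\|_*\le4(20\kappa\zeta+2^{-M}r_1)$.*

PROOF. Let $\Theta^-=\Theta^\circ+\Delta^-$ and $\Theta^\circ+\Delta$ be consecutive iterates, with $\|\Delta^-\|_2\le r_1$. By (2.2) and (a), the weight $p'_{\lambda_1}(|\Theta_j^-|)$ is at most $|\Delta_j^-|/a$ for $j\in A$. It is at least $\lambda_1-|\Delta_j^-|/a$ for $j\notin A$. Comparing the objective at $\Theta^\circ+\Delta$ and at $\Theta^\circ$, and using (b), we get

$$\tfrac12\|X\Delta\|_R^2\le\zeta\|X\Delta\|_R-\tfrac12\lambda_1\|\Delta_{A^c}\|_1+a^{-1}\|\Delta^-\|_2\|\Delta\|_2 .$$

Therefore

$$\tfrac14\|X\Delta\|_R^2+\tfrac12\lambda_1\|\Delta_{A^c}\|_1\le\Omega:=\zeta^2+a^{-1}\|\Delta^-\|_2\|\Delta\|_2 .$$

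In particular,

$$\|\Delta_{A^c}\|_1/\sqrt s\le2\Omega/r_1\le\zeta+\|\Delta\|_2/4 .\tag{4.7}$$

By (4.4) and $a\ge64\kappa^2$,

$$\|\Delta\|_2\le4\kappa\sqrt\Omega+\zeta+\tfrac14\|\Delta\|_2\le5\kappa\zeta+\tfrac14\|\Delta^-\|_2+\tfrac12\|\Delta\|_2 .$$

Thus $\|\Delta\|_2\le10\kappa\zeta+\|\Delta^-\|_2/2$, which is at most $r_1$ by (c). By induction, the $M$th iterate has $\|\Delta\|_2\le20\kappa\zeta+2^{-M}r_1$. Combining this with (4.7) and $\|\Delta\|_*\le2\|\Delta\|_2+\|\Delta_{A^c}\|_1/\sqrt s$ proves the lemma. □

The third lemma is the central step. It splits the error into a part that is small in every fixed direction and a part whose norm shrinks from level to level.

**LEMMA 7.** *Under the assumptions of Theorem 2, each estimator of level $k\le K$ can be written as $\Theta^*+U+V$. Here $U$ and $V$ are functions of the errors in the blocks used by that estimator, $U_{A^c}=0$, and:*

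(i) *$\|\langle W,U\rangle\|_{\rm SG}\le Cn^{-1/2}\|W\|_2$ for every fixed $W\in\mathbb R^{p\times2}$, with $C$ not depending on $C_1$;*

(ii) *$\|V\|_*\le Cr\rho^{k-1}$ with high probability.*

PROOF. First note that (i), a union bound and $n\le p$ imply, with high probability,

$$\|U\|_\infty\le C\lambda,\qquad\|U\|_*\le Cr,\qquad\max_i|U^{\mathrm T}x_i|\le C\lambda\max_i\|x_{iA}\|_2\le C\rho .\tag{4.8}$$

For $k=1$, take $U=0$ and use (4.6). Suppose the claim holds at level $k$. Consider a call of Algorithm 1 with inputs $\Theta^l=\Theta^*+U_l+V_l$, $0\le l\le k$. Let $\mathcal F_l$ be the $\sigma$-field generated by the errors in the blocks used by $\Theta^0,\dots,\Theta^l$. For $i\in R$, write

$$z_i=h_i^*+E_i+\Xi_i,\qquad E_i=(z_i-\bar z_i)+\sum_{l=1}^kM_{il}U_l^{\mathrm T}x_i .$$

*Step 1: linear forms in $E$.* Let $\xi=(\xi_i)_{i\in R}$, with $\xi_i\in\mathbb R^2$, be $\mathcal F_0$-measurable. We claim that, conditionally on $\mathcal F_0$,

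$$\Big\|n^{-1}\sum_{i\in R}\xi_i^{\mathrm T}E_i\Big\|_{\rm SG}\le Cn^{-1/2}\|\xi\|_R .\tag{4.9}$$

For the terms $z_i-\bar z_i$, this is Hoeffding's inequality given $\mathcal F_k$. The $l$th remaining term equals $\langle W_l,U_l\rangle$, where $W_l$ vanishes off $A$ and

$$(W_l)_A=n^{-1}\sum_{i\in R}x_{iA}\,\xi_i^{\mathrm T}M_{il}.$$

For $\Delta$ supported on $A$, Lemmas 5 and 2 give $|\langle W_l,\Delta\rangle|\le C\|\xi\|_R\|X\Delta\|_n\le C\|\xi\|_R\|\Delta\|_2$. Hence $\|W_l\|_2\le C\|\xi\|_R$ always. By Lemma 5, $W_l$ is $\mathcal F_{l-1}$-measurable, whereas $U_l$ is independent of $\mathcal F_{l-1}$. We may therefore apply (i) conditionally on $\mathcal F_{l-1}$. The triangle inequality gives (4.9).

*Step 2: the new $U$.* The set $R$ is $\mathcal F_0$-measurable. If it lacks property $\mathrm{RE}(\kappa)$, set $U=0$. Otherwise, let $X_{RA}$ be the submatrix of $X$ with rows $R$ and columns $A$, and set

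$$U_A=(X_{RA}^{\mathrm T}X_{RA})^{-1}X_{RA}^{\mathrm T}E,\qquad U_{A^c}=0 .$$

In this case $\langle W,U\rangle$ is the linear form in (4.9) with $\xi=X_{RA}(X_{RA}^{\mathrm T}X_{RA}/n)^{-1}W_A$, and $\|\xi\|_R\le\kappa\|W\|_2$. This proves (i), and hence (4.8), at level $k+1$.

By (ii), (4.8) and Lemma 4, $R$ has property $\mathrm{RE}(\kappa)$ with high probability. Let $\Pi$ be the projection onto the column space of $X_{RA}$, and let $E^\perp=(I-\Pi)E$. Apply (4.9) with one column of $\xi$ equal to $(I-\Pi)X_{Rj}$ and the other equal to zero. This shows that, with high probability,

$$\max_j\Big|n^{-1}\sum_{i\in R}x_{ij}E_i^\perp\Big|\le C\lambda .\tag{4.10}$$

The constants in (4.8)–(4.10) do not depend on $C_1$.

*Step 3: the remainder.* Put $u_{il}=U_l^{\mathrm T}x_i$ and $v_{il}=V_l^{\mathrm T}x_i$, so that $e_i^l=u_{il}+v_{il}$. With high probability, (ii) and (4.8) hold for all the inputs. Then Lemma 5 and (4.3) give

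$$|M_{il}|\le C\Big\{\rho+\sum_{j=0}^k(1\wedge|v_{ij}|)\Big\},\qquad f_k(e_i^l)\le C\{\rho^k|u_{il}|+f(v_{il})\}.$$

Using them once more, we find

$$|\Xi_i|\le\sum_{l=1}^k|M_{il}||v_{il}|+C\sum_{l=0}^kf_k(e_i^l)\le C\sum_{l=0}^k\{\rho^k|u_{il}|+\rho|v_{il}|+f(v_{il})\}.$$

Since $\|V_l\|_*\le Cr$, Lemma 2 yields

$$\|\Xi\|_R\le C\sum_{l=0}^k(\rho^k\|U_l\|_*+\rho\|V_l\|_*)\le Cr\rho^k .\tag{4.11}$$

*Step 4: the new $V$.* Let $\Theta^\circ=\Theta^*+U$. Then $z=X\Theta^\circ+E^\perp+\Xi$ on $R$, and we check the conditions of Lemma 6.

By (4.6), (4.8) and (4.10), one choice of $C_1$ ensures condition (b) and the bound $\|\hat\Theta^{\rm lasso}-\Theta^\circ\|_2\le r_1$ at all levels. By Lemma 1, $|\Theta_j^*|\ge c(|\gamma_j^*|\vee|\omega_j^*|)$. The signal condition of Theorem 2 and (4.8) therefore give the rest of (a). Condition (c) follows from (4.11) when $\rho$ is small.

Let $V$ be the output of the call minus $\Theta^\circ$. Since $2^{-M}\le n^{-K}\le\rho^k$, Lemma 6 gives $\|V\|_*\le Cr\rho^k$. This completes the induction. □

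PROOF OF THEOREM 2. Apply Lemma 7 at level $K$ together with (4.8). Then $\|\hat\Theta-\Theta^*\|_\infty\le\|U\|_\infty+\|V\|_2\le C\delta_n$. □

PROOF OF THEOREM 3. Take $C_2$ and $C_3$ at least as large as the constant in the error bound of Theorem 2. Since $\varphi^*=d\omega^*$ and $d\ge L^{-2}$, we get $\hat A_2=A_2$. For $j\notin A_2$ we then have $\tilde\varphi_j=0$, $\hat\gamma_j=\hat\beta_j$ and $\beta_j^*=\gamma_j^*$. This proves part (1).

For part (2), let $\bar x=n^{-1}\sum_{i\in B_N}x_i$. By (C3), $\|\bar x_A\|_2\le2L$. Lemma 7 thus gives, with high probability,

$$|(\hat\Theta-\Theta^*)^{\mathrm T}\bar x|\le|U^{\mathrm T}\bar x|+\|XV\|_n\le C\delta_n .\tag{4.12}$$

By (C2) and Lemma 4, $\bar x^{\mathrm T}\varphi^*\ge c$. Since $\delta_n\le2\rho$, we also have $\bar x^{\mathrm T}\hat\varphi\ge c$.

Condition on the data outside $B_N$. The variables $Y_i=x_i^{\mathrm T}(\beta^*-\hat\beta)+\varsigma_i(\varepsilon_i-m)$, $i\in B_N$, are independent. By (C4) and $\|X(\hat\beta-\beta^*)\|_n\le Cr$,

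$$n^{-1}\sum_{i\in B_N}\mathbb EY_i=\bar x^{\mathrm T}(\beta^*-\hat\beta)+\nu\bar x^{\mathrm T}\varphi^*,\qquad n^{-1}\sum_{i\in B_N}\mathbb E|Y_i|^q\le C .$$

Truncation at $T$ changes the first quantity by at most $CT^{1-q}=C\vartheta$. The truncated variables have total variance at most $CnT^{2-q}$. By Bernstein's inequality, with probability at least $1-\alpha/2$, their sum divided by $n$ deviates from its mean by at most

$$C\sqrt{T^{2-q}\log(2/\alpha)/n}+CT\log(2/\alpha)/n\le C\vartheta .$$

Together with (4.12) and $|\nu|\le C$, this yields $|\hat\nu-\nu|\le C(\delta_n+\vartheta)$.

As $\omega^*\in\mathscr C$, conditions (C2)–(C3) give $\|\omega^*\|_2\le L^2$, so $\|\hat\varphi\|_\infty\le C$. For every $j$,

$$\hat\gamma_j-\gamma_j^*=(\hat\beta_j-\beta_j^*)+\nu(\tilde\varphi_j-\varphi_j^*)+(\hat\nu-\nu)\tilde\varphi_j .$$

Hence $|\hat\gamma_j-\gamma_j^*|\le C_3(\delta_n+|\tilde\varphi_j|\vartheta)$ once $C_3$ is large enough. It follows that $\hat A_1\subset A_1$, and that $j\in\hat A_1$ whenever $|\gamma_j^*|>2C_3(\delta+|\tilde\varphi_j|\vartheta)$. Since $|\tilde\varphi_j|\le C(|\omega_j^*|+\delta_n)$ and $\vartheta\le1$, part (2) follows. □

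PROOF OF PROPOSITION 1. (1) We have $\lambda\|x_{iA}\|_2\le Lr$. If $\|u\|_*\le r$, then $|x_i^{\mathrm T}u|\le L\sqrt s\,r$. Hence $\|f(Xu)\|_n\le L\sqrt s\,r\|Xu\|_n\le L^2s\lambda r$.

(2) Constants here depend only on $L_0$. We use the following result [Vershynin (2010), Theorem 5.39 and Remark 5.40]. Consider $k$ i.i.d. vectors in $\mathbb R^{s'}$ with sub-Gaussian norm at most $L_0$, and let $\theta^2=(s'+v)/k$. With probability at least $1-2e^{-v}$, their empirical second moment matrix is within $C(\theta\vee\theta^2)$ of its mean in operator norm. In particular, the sum of their outer products has norm at most $C(k+s'+v)$.

We also use a standard decomposition. Sort the entries of $u$ by decreasing magnitude and cut $u$ into pieces of $s'$ entries. The Euclidean norms of the pieces after the first then sum to at most $\|u\|_1/\sqrt{s'}$.

Let $G_0=\{i:x_i^{\mathrm T}\omega^*\ge1/L_0\}$. The Cauchy–Schwarz inequality gives $\mathrm P(i\in G_0)\ge c$, so $|G_0|\ge cn$ with probability at least $1-\alpha/5$.

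Take $s'=\lceil C's\rceil\wedge p$, $k=n$ and $v=s'\log p+\log(10/\alpha)$. Apply the cited result to $x_i$ and to $x_iI(i\in G_0)$, on every set of $s'$ coordinates. For small $r$, all $s'$-sparse vectors satisfy $\|Xu\|_n\le C\|u\|_2$ and $\|Xu\|_{G_0}\ge c\|u\|_2$, with $c,C$ not depending on $C'$. If $s'=p$, this is already (C3). Otherwise the decomposition gives, for all $u$,

$$\|Xu\|_n\le C\|u\|_*,\qquad\|Xu\|_{G_0}\ge c\|u\|_2-C\|u\|_1/\sqrt{s'} .$$

Taking $C'$ large proves (C2)–(C3).

It remains to bound $\rho$. The cited result with $k=1$ and $v=\log(10n/\alpha)$ gives $\max_i\|x_{iA}\|_2^2\le Cs\log(n/\alpha)$. Next take $k=\lceil nr^2\rceil$, $s'=s$ and $v=k\log n+s\log p+\log(10/\alpha)\le Ck\log n$. A union bound and the decomposition show that

$$\sum_{i\in S}(x_i^{\mathrm T}u)^2\le Ck(\log n)\|u\|_*^2\qquad\text{for all }u\text{ and all }S\text{ with }|S|=k .$$

Let $\|u\|_*\le r$. The $k$ largest values of $|x_i^{\mathrm T}u|$ contribute at most $Cr^4\log n$ to $\|f(Xu)\|_n^2$. Each of the other values is at most $Cr\sqrt{\log n}$, so together they contribute at most $Cr^2(\log n)\|Xu\|_n^2\le Cr^4\log n$. This gives the bound on $\rho$. We have discarded five events, each of probability at most $\alpha/5$. □

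PROOF OF COROLLARY 1. By Proposition 1, if the constant in (a) or (b) is small enough, then $\rho\le c\wedge n^{-\eta/2}$. In case (b), this bound and (C2)–(C3) hold with probability at least $1-\alpha$, and we condition on the design. Then $r\rho^{K-1}\le\rho^K\le n^{-1/2}\le\lambda$. Hence $\delta_n\le2\lambda$, and Theorem 3 applies. □

PROOF OF THEOREM 4. In every model below, $3/4\le x_i^{\mathrm T}\omega^*\le5/4$, the error has a density bounded by $0.4$, and $(\mathbb E|\varepsilon_1|^q)^{1/q}\le3$. All of them therefore belong to $\mathscr P$. Suppose that a procedure succeeds with probability at least $1-\alpha$ throughout the subclass in question.

For parts (1) and (2), let $\theta=\lambda/4$, and let $\mathrm P_0$ be the normal model with $\gamma^*=0$ and $\omega^*=\mathbf e_1$. For $j\ge2$, obtain $\mathrm P_j$ by adding $\theta\mathbf e_j$ to $\omega^*$ in part (1), or to $\gamma^*$ in part (2). Let $\mathcal E_j$ be the event that the procedure returns the supports of $\mathrm P_j$. These events are disjoint, and each is an error under $\mathrm P_0$. Thus $\mathrm P_0(\mathcal E_j)\le\alpha/(p-1)$ for some $j$. By the Cauchy–Schwarz inequality and $p/\alpha\ge16$,

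$$\mathbb E_0(d\mathrm P_j/d\mathrm P_0)^2\ge(1-\alpha)^2(p-1)/\alpha\ge(p/\alpha)^{1/2}.$$

On the other hand, consider one observation given its covariates. The second moment of its likelihood ratio is $e^{\theta^2}$ in part (2). In part (1) it is $\{1-(\sigma^2-1)^2\}^{-1/2}\le e^{6\theta^2}$, where $\sigma=1\pm\theta$. The left side of the display is therefore at most $e^{6n\theta^2}=(p/\alpha)^{3/8}$, a contradiction.

For part (3), we adapt the rare-event construction for mean estimation [Devroye et al. (2016)]. Let $\pi=\log(2/\alpha)/(4n)\le1/4$ and $y_i=(x_i^{\mathrm T}\omega^*)Z_i$. Under $\mathrm P_0$, let $Z_i\sim N(0,1)$, so that $A_1=\varnothing$. Under $\mathrm P'$, let

$$Z_i\sim(1-\pi)N(0,1)+\pi N(\pi^{-1/q},1).$$

This is model (1.1) with $\varepsilon_i=Z_i-\pi^{1-1/q}$ and $\gamma^*=\pi^{1-1/q}\omega^*$, where $\pi^{1-1/q}\ge\vartheta/2$. As measures, $\mathrm P'\ge(1-\pi)^n\mathrm P_0\ge(\alpha/2)^{1/2}\mathrm P_0$. Under $\mathrm P'$, the procedure therefore reports $A_1=\varnothing$ with probability at least $(\alpha/2)^{1/2}(1-\alpha)>\alpha$. This is again a contradiction. □
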